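# Sharp Limits of Knowledge Acquisition in Populations of Biased Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents who discard data that disagree with their preferences form biased beliefs, but opposite biases may cancel when beliefs are pooled. We determine how far this cancellation can go in the population model of Hössjer, Díaz-Pachón and Rao. We assume normal data with known variance, preferences of strength at least $s>0$, and no correction for missing data. Over all networks, preferences and numbers of iterations, the smallest worst-case asymptotic error of $n$ agents on an interval of standardized half-length $r$ is $n^{O(1)}e^{-\Gamma}$. Here $\Gamma$ is an explicit Legendre transform, and the estimate is uniform for $r\le n$ bounded away from zero.

For a fixed interval, bounded prior hyperparameters and at most polylogarithmic total influence, we find, up to an additive constant, the number of agents needed for uniform knowledge acquisition at rate $N^{-1/2}$ from $N$ data points. This number is asymptotic to $\log N/(2\log\log N)$. If the influence weights sum to one, no population of any size attains that rate, and the best uniform rate is $N^{-1/2}(\log N/\log\log N)^{1/4}$. The same $\Gamma$ is the sharp exponent for approximating, in total variation, normal mixtures with mixing distribution on $[-r,r]$ by mixtures with $n$ components.

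**Keywords:** Biased missing data, conformal mapping, knowledge acquisition, logarithmic pooling, lower bounds, normal mixtures

**MSC Classification:** 41A25, 41A30, 62F15, 91D30

## 1 Introduction

Can a population know something that none of its members is willing to look at impartially? Hössjer, Díaz-Pachón and Rao [4] have introduced a model in which this question is precise. Agents are exposed to a common data set, keep part of it, and pool their posterior distributions logarithmically over a weighted network. When data are missing completely at random, knowledge acquisition (KA) takes place at rate $N^{-1/2}$ for every true parameter $x_0$ [4, Corollary 4]. When each agent tends to keep the data that fit a preferred parameter value, the pooled belief converges to a weighted average of biased limits [4, Section 6].

For a single value of $x_0$, two agents with opposite preferences can be weighted so that this average is correct. But $x_0$ is unknown, and the effective weights change with $x_0$, because an agent whose preference is far from the truth keeps few data. A useful population must therefore balance its biases for a whole range of values at once. In this article we find how well this can be done for normal data with known variance, when all agents have preferences of strength at least $s>0$ and use uncorrected likelihoods. Our results are the following.

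1. We determine the smallest worst-case asymptotic error of $n$ agents up to a power of $n$, whenever the standardized half-length of the parameter interval lies between a fixed constant and $n$. The lower bound covers every network and every number of iterations.
2. For a fixed interval, we determine up to an additive constant how many agents are needed for uniform KA at rate $N^{-1/2}$. This assumes bounded prior hyperparameters and a sum of influence weights bounded by a power of $\log N$. A suitable population of that size asymptotically reproduces the posterior of an observer who misses no data.
3. In the same setting, if the influence weights sum to one, a loss of $(\log N/\log\log N)^{1/4}$ in the rate is unavoidable, however large the population is. This bound is attained.
4. We obtain the sharp exponent of best approximation in total variation by finite normal mixtures, for mixing distributions on a bounded interval, in the same range as in item 1.

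The idea that oppositely slanted sources can be combined into an unbiased view appears in Mullainathan and Shleifer [9]. Golub and Jackson [2] characterize the networks that average out independent errors. In our setting the errors are systematic and depend on $x_0$. The formulas of [4] give the limiting belief of a specified population, and we know of no earlier bounds over all populations.

The closest mathematical work is that of Ma, Wu and Yang [8]. They determine, up to constant factors, how many components are needed to approximate a normal mixture with compactly supported mixing distribution. Their upper bounds use moment matching, as in Wu and Verdú [14], and their lower bounds use trigonometric moment matrices. Wang, Barletta and Dytso [13] apply the latter method to the uniform distribution on a circle. We identify the leading constant, including the transition between short and long intervals. Our lower bounds for populations also allow components of unequal variances.

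The proofs combine classical tools: Chebyshev systems and total positivity [6, 7, 11], the heat-flow count of sign changes used by Kalai, Moitra and Valiant [5], and Hörmander's $\bar\partial$ estimate [3]. It is a familiar principle that subharmonic envelopes govern exponentially small quantities; see [12], and [1] for eigenvalues of Toeplitz operators. Our main construction is an explicit envelope, built from elliptic functions, that yields both the upper and the lower bounds.

Section 2 sets up the model. Section 3 treats populations of a given size, and Section 4 lets the population grow with the data set. Section 5 concerns normal mixtures, and Section 6 discusses the scope of the results. Appendix A contains the proofs.

## 2 Model for biased populations

### 2.1 Statistical model

We use the model of [4, Sections 3.1 and 6.2], with the known variance scaled to one. The data $D_1,\dots,D_N$ are independent $N(x_0,1)$ variables. Agent $A_j$, $j=1,\dots,n$, keeps $D_k$ if $M_{jk}=1$ and discards it if $M_{jk}=0$. Given the data, these indicators are independent, and $A_j$ keeps a data point of value $d$ with probability

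$$
v_j(d)=v_j^{\max}\exp[-s_j(d-y_j)^2/2]. \tag{1}
$$

Here $y_j\in\mathbb R$ is the preferred value of $A_j$, $s_j$ is the strength of the preference, and $0\le v_j^{\max}\le1$. We call the population *$s$-biased* if $s_j\ge s>0$ for all $j$.

Each agent has a normal prior and treats the retained data as an ordinary sample. The posteriors are then pooled logarithmically $L\ge1$ times, with a matrix $\boldsymbol W=(w_{ji})$ of nonnegative weights that do not depend on data. Fix an agent $A_i$, and write

$$
w_j=(\boldsymbol W^L)_{ji},\qquad B=\sum_j w_j,\qquad \bar M_k=\sum_jw_jM_{jk}.
$$

As in [4], $B$ is called the *boldness* of $A_i$. By [4, Proposition 1], the final posterior of $A_i$ is $P_i=N(\hat x,1/H)$, where

$$
H=H_0+\sum_{k=1}^N\bar M_k,\qquad H(\hat x-x_0)=H_0(\hat x_0-x_0)+\sum_{k=1}^N\bar M_k(D_k-x_0), \tag{2}
$$

and $N(\hat x_0,1/H_0)$ is the pooled prior. Put $\tau_j=s_j/(1+s_j)$ and

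$$
V(x)=E_x(\bar M_1)=\sum_{j=1}^n\frac{w_jv_j^{\max}}{\sqrt{1+s_j}}\exp[-\tau_j(x-y_j)^2/2]. \tag{3}
$$

We assume $V\not\equiv0$. Since $E_x[\bar M_1(D_1-x)]=V'(x)$, the posterior concentrates as $N\to\infty$ at

$$
x_{i\infty}=x_0+V'(x_0)/V(x_0), \tag{4}
$$

in agreement with [4, equation (112)]. The function $V$ is analytic and nonconstant. A fixed $s$-biased population therefore acquires full knowledge only for a discrete set of values $x_0$.

### 2.2 Uniform knowledge acquisition

Suppose that $x_0$ is only known to lie in $[-R,R]$. The standardized half-length of this interval is

$$
r=R\sqrt\tau,\qquad\text{where }\tau=s/(1+s).
$$

**Definition 1 (Minimax asymptotic error.)** Let

$$
\beta_n(R,s)=\inf\ \sup_{|x_0|\le R}|x_{i\infty}-x_0|,
$$

where the infimum is over all $s$-biased populations of $n$ agents, and over all $\boldsymbol W$, $L$ and $i$. □

Since weights may vanish, $\beta_n$ is nonincreasing in $n$. The next definition is a uniform version of [4, Definition 4], in which the population may depend on $N$ but not on $x_0$.

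**Definition 2 (Uniform KA.)** Along a sequence of populations indexed by $N$, agent $A_i$ acquires knowledge uniformly at rate $\varepsilon_N$ if

$$
\sup_{|x_0|\le R}E_{x_0}\,P_i\{x:|x-x_0|>a_N\varepsilon_N\}\to0
$$

for every sequence $a_N\to\infty$. □

## 3 Asymptotic error for a population of given size

For $T,m,r>0$ define

$$
S(T)=\sum_{j=1,3,5,\dots}\frac1{\sinh^2(jT)},\qquad \Lambda(T)=\frac1{4S(T)},\qquad
\Gamma(m,r)=\max_{T>0}\,[mT-r^2\Lambda(T)]. \tag{5}
$$

**Theorem 1 (Sharp exponent of bias cancellation.)** *For every $r_0>0$ there is a constant $C$ such that, for all $R,s>0$ and $n\ge2$ with $r_0\le r\le n$,*

$$
n^{-C}e^{-\Gamma(2n,r)}\le\frac{\beta_n(R,s)}{\sqrt\tau}\le n^{C}e^{-\Gamma(2n,r)}. \tag{6}
$$

*The upper bound is achieved with $L=1$, with $s_j=s$ for all $j$, and with all agents holding the same posterior.*

Thus unequal strengths, elaborate networks and repeated discussion can together gain at most a power of $n$. The two extreme forms of the exponent follow from Lemma 1 in Appendix A.

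**Example 1 (Short intervals.)** If $n\ge r^2$, then

$$
\Gamma(2n,r)=n\log\frac{16n}{er^2}+O(r^2). \tag{7}
$$

On a fixed interval the error therefore decays faster than exponentially in $n$. □

**Example 2 (Long intervals.)** If $n/r^2\to0$, then

$$
\Gamma(2n,r)\sim\frac{\pi^2n^2}{2r^2}. \tag{8}
$$

The exponent now depends, to first order, only on the number of agents per unit length. When $n$ is of order $r^2$, the full series in (5) is needed. □

**Corollary 1 (Population size for a given accuracy.)** *Fix $s$ and $r_0$. Let $\varepsilon\to0$, and let $r\ge r_0$ vary so that $\log(2+r)=o(\log(1/\varepsilon))$. The least $n$ with $\beta_n(R,s)\le\varepsilon$ is then asymptotic to*

$$
\bar n(\varepsilon,r)=\min_{T>0}\frac{\log(1/\varepsilon)+r^2\Lambda(T)}{2T}. \tag{9}
$$

## 4 Knowledge acquisition as the population and the data set grow

Throughout this section $R$ and $s$ are fixed. We consider $s$-biased populations of sizes $n_N$, in which $A_i$ has boldness $B_N$. The means and precisions of all priors are assumed to be bounded, uniformly in $N$. Let $n_N^*$ be the positive solution of

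$$
n_N^*\log\frac{16\,n_N^*}{er^2}=\frac12\log N,\qquad\text{so that}\qquad n_N^*\sim\frac{\log N}{2\log\log N}. \tag{10}
$$

**Theorem 2 (Necessary size and boldness.)** *Let $c>0$. Suppose that $B_N\le(\log N)^c$, and that $A_i$ acquires knowledge uniformly at a rate $\varepsilon_N\le N^{-1/2}(\log N)^c$. Then there is a constant $C$ such that, for all large $N$,*

$$
n_N\ge n_N^*-C\qquad\text{and}\qquad B_N\,N\varepsilon_N^2\ge\sqrt{n_N^*}/C. \tag{11}
$$

One population meets both bounds at rate $N^{-1/2}$, and it asymptotically loses no information.

**Theorem 3 (Recovery of the complete-data posterior.)** *There are a constant $C$ and populations with $s_j=s$, $L=1$,*

$$
n_N\le n_N^*+C\qquad\text{and}\qquad B_N\le C\sqrt{n_N^*},
$$

*in which all agents have the same posterior $P_i$, and*

$$
\sup_{|x_0|\le R}E_{x_0}\,d_{\mathrm{TV}}\big(P_i,\,N(\bar D,1/N)\big)\to0. \tag{12}
$$

*Here $\bar D$ is the mean of all $N$ data points and $d_{\mathrm{TV}}$ is the total variation distance. In particular, every agent acquires knowledge uniformly at rate $N^{-1/2}$.*

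The consensus theorem of [4, Section 5.2] assumes that $\sum_jw_{ji}=1$ for every $i$. Then $B_N=1$ for every $L$, and the second bound in (11) limits the rate.

**Corollary 2 (Influence weights that sum to one.)** *Among $s$-biased populations of arbitrary sizes whose influence weights sum to one, the optimal rate of uniform KA is*

$$
\varepsilon_N^*=\frac1{\sqrt N}\left(\frac{\log N}{\log\log N}\right)^{1/4}. \tag{13}
$$

*That is, all agents of a suitable population attain this rate, and every rate attained by an agent satisfies $\liminf\varepsilon_N/\varepsilon_N^*>0$.*

**Remark 1 (Why boldness is needed.)** By (4), a small error requires $V$ to be nearly constant on $[-R,R]$. The proof of Theorem 2 shows that $V$ then stays nearly constant on an interval of length of order $\sqrt{n_N^*}$. Since $\int V\le B\sqrt{2\pi/s}$, a bounded total influence must be spread thinly. The resulting posterior can be well centred, but it is too wide. □

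## 5 Best approximation by finite normal mixtures

By (3), a large population with a common strength of preference is summarized by a normal location mixture. Replacing it by $n$ representatives leads to the problem studied in [8]. Let $\phi$ be the standard normal density and put

$$
\mathcal E_n(r)=\sup_\lambda\ \inf_\mu\ d_{\mathrm{TV}}(\phi*\lambda,\ \phi*\mu).
$$

Here $\lambda$ ranges over probability measures on $[-r,r]$, and $\mu$ over probability measures on $\mathbb R$ with at most $n$ atoms.

**Theorem 4 (Sharp exponent for normal mixtures.)** *For every $r_0>0$ there is a constant $C$ such that, for $n\ge2$ and $r_0\le r\le n$,*

$$
n^{-C}e^{-\Gamma(2n,r)}\le\mathcal E_n(r)\le n^Ce^{-\Gamma(2n,r)}.
$$

*Under the conditions of Corollary 1, the least $n$ with $\mathcal E_n(r)\le\varepsilon$ is asymptotic to $\bar n(\varepsilon,r)$.*

Theorem 1 of [8] gives the order of this number, for total variation and three other divergences. For total variation, Theorem 4 replaces the order by an asymptotic equality.

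## 6 Discussion

We have shown that pooling can remove the bias of normal agents at a fast and precisely limited rate. Three points about the scope of this conclusion should be kept in mind.

First, the populations in the upper bounds are designed. Their preferences and weights depend on $R$, $s$ and $n$, although not on $x_0$ or the data. We do not claim that such weights arise spontaneously. The lower bounds apply however the weights arise, provided they do not depend on data.

Second, the answer depends on the exponential family. For Bernoulli data, two agents with mirror-image preferences and otherwise equal parameters have a constant total retention probability, so their biases cancel exactly. For exponential data, all retention functions of [4, equation (24)] are decreasing, so all biases have the same direction. Multivariate normal data are not treated here.

Third, we have not determined the power of $n$ in (6). It would be needed to identify the additive constant in Theorems 2 and 3.

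## A Proofs

We write $I=[-r,r]$, and $z=u+iy$ for a complex variable. The $N(0,t)$ density is $\phi_t$, and $\phi_0$ is a unit point mass at zero. Up to and including the proof of Theorem 4, $C$ denotes constants that depend only on $r_0$ and may change from line to line. For a positive measure $\mu$ we often use

$$
|\phi*\mu(u+iy)|\le e^{y^2/2}\,\phi*\mu(u). \tag{A.1}
$$

**Lemma 1 (Properties of the exponent.)** *The maximum $\Gamma=\Gamma(m,r)$ is attained, and every maximizer $T$ satisfies*

$$
m=r^2\Lambda'(T),\qquad r^2\Lambda(T)\le\Gamma\le mT. \tag{A.2}
$$

*For $p\ge1$,*

$$
\frac m2\min\Big(1,\frac m{r^2}\Big)\le\Gamma\le\frac{\pi^2m^2}{8r^2},\qquad \Gamma(pm,r)\ge p\Gamma,\qquad\Gamma\le\Gamma(m,r/p)\le p^2\Gamma. \tag{A.3}
$$

*If $m\ge2$ and $r\ge r_0$, then $\Gamma(m+2,r)\le\Gamma+C\log m$. Moreover, (7) and (8) hold.*

*Proof.* Since $\sinh(jT)\ge j\sinh T$,

$$
\frac2{\pi^2}\sinh^2T\le\Lambda(T)\le\frac14\sinh^2T. \tag{A.4}
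$$

Hence the maximum is positive and attained, and the derivative vanishes there. Each term of $T^2S(T)$ is decreasing, so $\Lambda(T)/T^2$ increases from its limit $2/\pi^2$ at zero. Thus $T\Lambda'\ge2\Lambda$, which gives (A.2).

The lower bound on $\Gamma$ follows by taking $T=\min(1,m/r^2)$, and the upper bound from $\Lambda\ge2T^2/\pi^2$. The inequalities $\Gamma(pm,r)\ge p\Gamma$ and $\Gamma\le\Gamma(m,r/p)$ are immediate. The last inequality of (A.3) follows from $\Lambda(p^2T)\ge p^4\Lambda(T)$.

If $T$ is a maximizer for $m+2$, then $\Gamma(m+2,r)\le\Gamma+2T$, and (A.2)–(A.4) give $T\le C\log m$. Finally, (7) follows from $\Lambda(T)=e^{2T}/16+O(1)$, valid uniformly in $T>0$. For (8), take $T=\pi^2m/(4r^2)\to0$ and compare with the upper bound in (A.3). □

The next lemma is the central construction. Its function $Q$ plays the role that a Chebyshev polynomial has in polynomial approximation.

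**Lemma 2 (An explicit envelope.)** *Let $m\ge2$ be an integer, $r\ge r_0/2$, and $\Gamma=\Gamma(m,r)>1$. There are a smooth Jordan domain $\Omega\supset I$, a continuous subharmonic function $h$ on $\mathbb C$, and a function $Q$ that is holomorphic in $\Omega$, continuous on $\overline\Omega$ and real on $I$, with the following properties.*

*(a) We have $0\le h\le\Gamma+y^2/2$. Also $h=0$ exactly on $I$, $h=\Gamma+y^2/2$ outside $\Omega$, and $h$ is harmonic in $\Omega\setminus I$. For $0<\gamma\le\Gamma$,*
$$\int_{\{0<h<\gamma\}}|\nabla h|^2=2\pi m\gamma .$$

*(b) On $\overline\Omega$ we have $\sinh h\le|Q|\le e^h$. The function $Q$ has exactly $m$ zeros $\xi_1<\dots<\xi_m$. They lie in $I$, and $|Q'(\xi_k)|\ge m^{-C}$.*

*(c) For some $\rho\in[m^{-C},1]$, every point within distance $\rho$ of $I$ satisfies $h\le1$, and hence lies in $\Omega$. The length of $\partial\Omega$ is at most $m^C$.*

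*Proof.* Let $T$ be a maximizer in (5), put $b=r/S(T)$, and write $\zeta=\theta+it$. All sums are over odd $j\ge1$. Define

$$
\Phi(\zeta)=b\sum_j\frac{\cos j\zeta}{\sinh^2jT},\qquad|t|<2T.
$$

Let $\sigma(\zeta)=\operatorname{sn}(2K\zeta/\pi)$ be the Jacobi elliptic function with nome $e^{-2T}$, modulus $\kappa\in(0,1)$ and quarter period $K\ge\pi/2$. We use the following facts [10, Chapter 22]. The function $\sigma$ is odd and real on $\mathbb R$, with $0<\sigma\le1$ on $(0,\pi)$. Its only zeros in $|t|<2T$ are simple zeros at $\pi\mathbb Z$. Furthermore,

$$
\sigma(\zeta+\pi)=-\sigma(\zeta),\qquad\frac1{\sigma(\theta+iT)}=\kappa\,\sigma(\theta)=\frac\pi K\sum_j\frac{\sin j\theta}{\sinh jT}.
$$

The equation $\operatorname{sn}''=-(1+\kappa^2-2\kappa^2\operatorname{sn}^2)\operatorname{sn}$ shows that $\sigma$ is concave on $[0,\pi]$. With $\alpha=bK/\pi$, it follows that

$$
Y(\theta):=-\operatorname{Im}\Phi(\theta+iT)=b\sum_j\frac{\sin j\theta}{\sinh jT}=\frac\alpha{\sigma(\theta+iT)} \tag{A.5}
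$$

is positive and concave on $(0,\pi)$.

*Step 1: $\Phi$ is conformal.* On the rectangle $\mathcal R=(0,\pi)\times(0,T)$, the harmonic function $f=-\operatorname{Im}\Phi$ equals $Y$ on the top and vanishes on the other sides. So $f>0$ inside. By the Cauchy–Riemann equations, $\partial_\theta\operatorname{Re}\Phi=-\partial_tf$.

On the open bottom side, Hopf's lemma gives $\Phi'<0$, and $\Phi$ decreases from $r$ to $-r$. On the vertical sides, $\Phi(it)=-\Phi(\pi+it)$ is real and strictly increasing in $t$. Since $tY(\theta)/T$ is superharmonic, we have $f\le tY/T$. Hence $\partial_tf\ge Y/T>0$ on the open top side, and $\operatorname{Re}\Phi$ is strictly decreasing there.

Thus $\Phi$ is injective on $\partial\mathcal R$. By the argument principle it maps $\mathcal R$ conformally onto a Jordan domain in the lower half-plane. By reflection, it maps the cylinder $(\mathbb R/2\pi\mathbb Z)\times(0,T)$ conformally onto $\Omega\setminus I$, where $\Omega$ is bounded by $\Phi(\mathbb R+iT)$. On that line $\Phi'\ne0$, by the above and because $Y'\neq0$ at $\pi\mathbb Z$.

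*Step 2: the phase.* Define

$$
\Theta(\zeta)=-\alpha\int_0^\zeta\frac{\Phi'(\xi)}{\sigma(\xi)}\,d\xi .
$$

Since $\Phi'$ vanishes at $\pi\mathbb Z$, the function $\Theta$ is holomorphic in $|t|<2T$. It is odd and real on $\mathbb R$, and $\Theta'$ has period $\pi$. By (A.5),

$$
\Theta'=(\operatorname{Im}\Phi)\,\Phi'\qquad\text{on the line }t=T. \tag{A.6}
$$

The mean of $\Theta'$ over a period does not depend on $t$. Computing it from (A.6) and using (A.2), we get

$$
\frac{b^2}2\sum_j\frac{j\cosh jT}{\sinh^3jT}=-\frac{b^2}4S'(T)=r^2\Lambda'(T)=m.
$$

So $\Theta(\zeta+\pi)=\Theta(\zeta)+m\pi$, and $\operatorname{Im}\Theta$ has mean $mt$ at height $t$. By (A.6), the gradient of $\operatorname{Im}\Theta-(\operatorname{Im}\Phi)^2/2$ vanishes on $t=T$. This function is therefore constant on that line, and its value is its mean,

$$
mT-b^2S(T)/4=mT-r^2\Lambda(T)=\Gamma. \tag{A.7}
$$

*Step 3: proof of (a).* Put $h=\operatorname{Im}\Theta\circ\Phi^{-1}$ on $\Omega\setminus I$, $h=0$ on $I$, and $h=\Gamma+y^2/2$ elsewhere. Then $h$ is continuous, and it is positive off $I$ by the minimum principle. By (A.6) and (A.7), it is $C^1$ across $\partial\Omega$, with Laplacian $0$ on one side and $1$ on the other. At points of $I$ the sub-mean value inequality is trivial. Hence $h$ is subharmonic. Green's formula on the cylinder, applied to $\nabla h\cdot\nabla\min(h,\gamma)$, gives the stated integral, because the flux through $t=T$ is $2\pi m$.

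It remains to show that $\tilde h=\Gamma+y^2/2-h$ is nonnegative in $\Omega$. At $z=\Phi(\zeta)$ with $\zeta\in\mathcal R$,

$$
\partial_y\tilde h=\operatorname{Im}\Phi(\zeta)+\alpha\operatorname{Re}[1/\sigma(\zeta)].
$$

The right side is harmonic in $\mathcal R$. It vanishes on the top and the vertical sides, and it is positive on the bottom. At the corners $0$ and $\pi$ its lower limit is nonnegative, since $1/\sigma$ differs by $o(1)$ from a positive multiple of $1/\zeta$ and $1/(\pi-\zeta)$, respectively. So $\partial_y\tilde h\ge0$ in the lower half of $\Omega$. Integrating upwards from $\partial\Omega$ gives $\tilde h\ge0$ there. Symmetry and continuity give the rest.

*Step 4: proof of (b).* Put $Q(\Phi(\zeta))=\cos\Theta(\zeta)$. Since $m$ is an integer, $\cos\Theta$ has period $2\pi$. It is also even, so $Q$ is continuous across $I$, and therefore holomorphic in $\Omega$. The bounds on $|Q|$ follow from
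$$|\cos\Theta|^2=\cos^2(\operatorname{Re}\Theta)+\sinh^2(\operatorname{Im}\Theta).$$
In particular, $Q$ has no zeros off $I$. On $[0,\pi]$ the function $\Theta$ increases strictly from $0$ to $m\pi$, which gives $m$ zeros. At each of them, $|Q'|=\alpha/\sigma\ge b/2=2r\Lambda(T)$. This is at least $m^{-C}$ by (A.4), because $T\ge\Gamma/m>1/m$.

*Step 5: proof of (c).* Let $u\in I$ and $r_1=\min(r,1)$. On the disc with centre $u$ and radius $r_1$ we have $h\le3\Gamma/2$, and $h$ vanishes on one radius. A square root maps the slit disc to a half-disc. It shows that the harmonic measure of the circle at $z$ is at most $(4/\pi)\sqrt{|z-u|/r_1}$. Thus $h(z)\le2\Gamma\sqrt{|z-u|/r_1}$, and $\rho=r_1/(4\Gamma^2)$ works by (A.3).

Finally, on $t=T$,
$$|\Phi'|\le b\sum_j\frac{j\cosh jT}{\sinh^2jT}\le CbT^{-3}.$$
This is at most $m^C$, since $T>1/m$ and $b=4r\Lambda(T)\le4\Gamma/r$. □

**Lemma 3 (Reduction to $n$ atoms.)** *Let $n\ge2$ and $r_0\le r\le n$. Let $\lambda$ be a finite positive measure on a compact interval $J$, with $U=\phi*\lambda\le1$ on $\mathbb R$. There is a positive measure $\mu$ on $J$ with at most $n$ atoms such that $F=\phi*\mu\le7/5$ on $\mathbb R$ and, on $I$,*

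$$
|F-U|\le2/5,\qquad|F-U|+|F'-U'|\le n^Ce^{-\Gamma(2n,r)}.
$$

*Proof.* Taking $T=2/n$ in (5) and using (A.4) gives $\Gamma=\Gamma(2n,r)\ge4-\sinh^21$. Hence $\sinh\Gamma>6$. Apply Lemma 2 with $m=2n$.

A nontrivial real combination of $l$ distinct real exponentials has at most $l-1$ real zeros, counted with multiplicity. The functions $\phi(\xi_k-\cdot)$ therefore form a Chebyshev system. The Markov–Krein theorem [7, Chapter II] states that, for a Chebyshev system of $2n$ functions on a compact interval, the integrals with respect to any finite positive measure are reproduced by a positive measure with at most $n$ atoms. Let $\mu$ be such a measure for $\lambda$. Then $F(\xi_k)=U(\xi_k)$ for all $k$.

We claim that $F\le U$ on $\mathbb R\setminus I$. Fix $u$ in this set, and choose $n$ distinct points that include the atoms of $\mu$. By the zero count above, there is a function

$$
q(a)=\phi(u-a)-\sum_{k=1}^{2n}q_k\,\phi(\xi_k-a)
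$$

with double zeros at these points. The same count shows that these zeros are exactly double and that there are no others. Its first term dominates at one end of the real line, so $q\ge0$. Hence $U(u)-F(u)=\int q\,d(\lambda-\mu)=\int q\,d\lambda\ge0$.

Let $\epsilon=\max_I|F-U|$. Then $F\le1+\epsilon$ on $\mathbb R$, and (A.1) gives $|F-U|\le(2+\epsilon)e^{y^2/2}$ on $\mathbb C$. On $\partial\Omega$,

$$
|Q|\ge\sinh(\Gamma+y^2/2)\ge e^{y^2/2}\sinh\Gamma. \tag{A.8}
$$

The function $(F-U)/Q$ is holomorphic in $\Omega$, so the maximum principle gives
$$|F-U|\le\frac{(2+\epsilon)e^h}{\sinh\Gamma}\qquad\text{in }\Omega .$$
On $I$ this yields $\epsilon\le(2+\epsilon)/6$, that is, $\epsilon\le2/5$. Cauchy's estimate on discs of radius $\rho$ completes the proof. □

**Lemma 4 (Prescribing signs.)** *Let $m\ge4$ be an integer and $r_0\le r\le m$. There are points $u_1<\dots<u_m$ in $I$ with the following property. For all signs $e_1,\dots,e_m\in\{-1,1\}$, there is a measurable $g:\mathbb R\to[-1,1]$ such that*

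$$
e_k\,(\phi*g)(u_k)\ge m^{-C}e^{-\Gamma(m,r)},\qquad k=1,\dots,m.
$$

*Proof.* Write $\Gamma=\Gamma(m,r)$. It suffices to find an entire function $G$, real on $\mathbb R$, with

$$
e_kG(u_k)\ge\frac14,\qquad\sup_u\int|G(u+iy)|\,\phi(y)\,dy\le m^Ce^\Gamma. \tag{A.9}
$$

Indeed, $g_0(u)=\int G(u+iy)\phi(y)\,dy$ is then real and bounded by $m^Ce^\Gamma$. The planar normal density is radial, so the mean value property gives $\phi*g_0=G$. Rescaling $g_0$ gives $g$.

Let $C_0\ge20$ be a constant, to be fixed in Case 1.

*Case 1: $\Gamma\ge C_0\log m$.* Put $\delta=C_0(\log m)/\Gamma\le1$. Apply Lemma 2 with $r/(1+\delta)$ in place of $r$. By (A.3), the corresponding exponent $\Gamma'$ satisfies $\Gamma\le\Gamma'\le(1+\delta)^2\Gamma$. The function

$$
Q_e(z)=\sum_{k=1}^m\frac{e_k\,Q(z)}{Q'(\xi_k)(z-\xi_k)}
$$

satisfies $Q_e(\xi_k)=e_k$ and $|Q_e|\le m^Ce^h$ in $\Omega$. The bound follows from Lemma 2(b),(c), using the maximum principle for the $k$th term on the disc $|z-\xi_k|\le\rho$.

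Choose a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $1$ below $\Gamma/3$ and $0$ above $2\Gamma/3$, with $|\chi_0'|\le4/\Gamma$. Then $\chi=\chi_0(h)$ is smooth and compactly supported in $\Omega$. By Lemma 2(a),

$$
\int_{\mathbb C}|Q_e\bar\partial\chi|^2e^{-2(1+\delta)h}\le m^Ce^{-2\delta\Gamma/3}=m^{C-2C_0/3}.
$$

Hörmander's theorem [3, Theorem 4.4.2] states that, for subharmonic $\varphi$ on $\mathbb C$ and $f\in L^2(e^{-\varphi})$, the equation $\bar\partial\psi=f$ has a solution with
$$\int|\psi|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\varphi}.$$
Apply it with $\varphi=2(1+\delta)h$ and $f=Q_e\bar\partial\chi$. Then $G_0=\chi Q_e-\psi$ is entire.

On the disc $|z-\xi_k|<\rho$ we have $h\le1$, so $\chi=1$ and $\psi$ is holomorphic. The sub-mean value inequality gives $|\psi(\xi_k)|^2\le m^{C-2C_0/3}$. So far $C$ does not depend on $C_0$. We now fix $C_0$ so large that $|\psi(\xi_k)|\le1/2$ for all $k$. Then $e_k\operatorname{Re}G_0(\xi_k)\ge1/2$.

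To bound the growth of $G_0$, note that $\int|G_0|^2e^{-\varphi}(1+|z|^2)^{-2}\le m^C$ and $h\le\Gamma'+y^2/2$. Apply the sub-mean value inequality to $G_0(z)e^{i(1+\delta)y_0(z-z_0)}$ on the unit disc about $z_0=u_0+iy_0$. This gives

$$
|G_0(z_0)|\le m^C(1+|z_0|^2)\exp[(1+\delta)(\Gamma'+y_0^2/2)].
$$

Here $(1+\delta)\Gamma'\le(1+\delta)^3\Gamma\le\Gamma+7C_0\log m$. Replacing $G_0(z)$ by $[G_0(z)+\overline{G_0(\bar z)}]/2$ preserves these bounds and makes $G_0$ real on $\mathbb R$.

Finally put $\omega=\delta/[8(1+r^2)]\ge m^{-C}$, and

$$
u_k=(1+\delta)\xi_k,\qquad G(z)=G_0\big(z/(1+\delta)\big)\,e^{-\omega z^2}.
$$

Then $e_kG(u_k)\ge e^{-1/8}/2$. Since $1/(1+\delta)\le1-\delta/2$ and $\omega\le\delta/8$,

$$
|G(z)|\le m^Ce^\Gamma(1+|z|^2)\exp(y^2/2-\omega|z|^2).
$$

This proves (A.9).

*Case 2: $\Gamma<C_0\log m$.* The lower bound in (A.3) shows that either $m^2/r^2\le2C_0\log m$ or $m$ is bounded. In both cases $m^2/r^2\le C\log m$. Put $\Delta=2r/m$, $u_k=-r+k\Delta$, and

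$$
G(z)=\sum_{k=1}^me_k\frac{\sin[\pi(z-u_k)/\Delta]}{\pi(z-u_k)/\Delta}.
$$

Then $G(u_k)=e_k$ and $|G(z)|\le me^{\pi|y|/\Delta}$. The integral in (A.9) is at most $2m\exp[\pi^2/(2\Delta^2)]\le m^C$. □

The last lemma uses the heat-flow argument of [5]. It is what allows the strengths $s_j$ to differ.

**Lemma 5 (Counting sign changes.)** *Let $F=\sum_{j=1}^nc_j\phi_{t_j}(\cdot-a_j)$, with $c_j\ge0$ and $0<t_j\le1$. Let $\lambda$ be a positive measure that is finite or has a bounded density. Then $F-\phi*\lambda$ has at most $2n$ sign changes.*

*Proof.* Say that a signed measure has at most $l$ sign changes if $\mathbb R$ splits into at most $l+1$ intervals, possibly single points, on each of which it has one sign. Convolution with a normal density does not increase this number [6, Chapter 5]. Adding one atom increases it by at most two.

Order the variances as $1=t_0\ge t_1\ge\dots\ge t_n$, and put
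$$\nu_0=-\lambda,\qquad\nu_j=\phi_{t_{j-1}-t_j}*\nu_{j-1}+c_j\delta_{a_j}.$$
Then $\nu_j$ has at most $2j$ sign changes, and $F-\phi*\lambda=\phi_{t_n}*\nu_n$. □

**Proof of Theorem 1.** By (3), $V(x)=F(\sqrt\tau x)$ for some $F$ as in Lemma 5, with $t_j=\tau/\tau_j\le1$. By (4), the worst-case error is $\sqrt\tau\beta$, where $\beta=\max_I|F'/F|$.

For the lower bound, rescale so that $F(0)=1$. Then $|F-1|\le e^{\beta r}-1$ on $I$. Apply Lemma 4 with $m=2n+2$ and alternating signs, and let $\epsilon\le1$ be the lower bound it provides. If $e^{\beta r}-1<\epsilon$, then

$$
F-\phi*(1+g)=(F-1)-\phi*g
$$

has at least $2n+1$ sign changes. Since $1+g\ge0$, this contradicts Lemma 5. Thus $\beta\ge\log(1+\epsilon)/r\ge\epsilon/(2n)$. By Lemma 1, $\epsilon\ge n^{-C}e^{-\Gamma(2n,r)}$.

For the upper bound, let $\lambda$ be Lebesgue measure on an interval $J$ so large that $|U-1|+|U'|\le\min(1/10,e^{-\Gamma(2n,r)})$ on $I$. Lemma 3 gives $F=\sum_jc_j\phi(\cdot-a_j)$ with $F\ge1/2$ and $|F'|\le n^Ce^{-\Gamma(2n,r)}$ on $I$. Take $L=1$ and

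$$
s_j=s,\qquad v_j^{\max}=1,\qquad y_j=\frac{a_j}{\sqrt\tau},\qquad w_{ji}=c_j\sqrt{\frac{1+s}{2\pi}}\quad\text{for all }i. \tag{A.10}
$$

Then $V(x)=F(\sqrt\tau x)$, and all posteriors coincide. □

**Proof of Corollary 1.** Put $\gamma=\log(1/\varepsilon)$. Definitions (5) and (9) give $\Gamma(2\bar n,r)=\gamma$. By (A.3), $\bar n/r\to\infty$. Taking $T=1$ in (9) gives $\bar n\le\gamma+r^2$, so $\log\bar n=o(\gamma)$.

Fix $p>1$. By (A.3), the exponent in (6) is at least $p\gamma$ for $n=\lceil p\bar n\rceil$, and at most $\gamma/p$ for $n=\lfloor\bar n/p\rfloor$. Eventually $\beta_n<\varepsilon$ in the first case and $\beta_n>\varepsilon$ in the second. Since $\beta_n$ is nonincreasing and $p$ is arbitrary, the result follows. □

**Proof of Theorem 4.** *Upper bound.* Apply Lemma 2 with $m=2n$, as in Lemma 3. The function $\Psi=Q/\prod_k(\cdot-\xi_k)$ is real and has no zeros on $I$. Changing the sign of $Q$ if necessary, we may take it to be positive there.

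Let $G=\phi*g$ with $|g|\le1$, so that $|G|\le e^{y^2/2}$. For $u\in I$, the residue theorem gives

$$
G(u)-\sum_{k=1}^{2n}\frac{G(\xi_k)\,Q(u)}{Q'(\xi_k)(u-\xi_k)}=\frac{Q(u)}{2\pi i}\oint_{\partial\Omega}\frac{G(z)}{Q(z)}\,\frac{dz}{z-u}.
$$

The sum is $\Psi$ times a polynomial of degree at most $2n-1$. By (A.8) and Lemma 2(c), the right side is bounded by a number $\epsilon\le n^Ce^{-\Gamma(2n,r)}$ that does not depend on $g$.

Given a probability measure $\lambda$ on $I$, apply Gauss quadrature to $\Psi\,d\lambda$ and divide the weights by $\Psi$. This gives a positive measure $\mu$ on $I$, with at most $n$ atoms, such that $\int\Psi q\,d\mu=\int\Psi q\,d\lambda$ for all polynomials $q$ of degree at most $2n-1$. Taking the supremum over $g$, we get

$$
|1-\mu(I)|\le\|\phi*(\lambda-\mu)\|_1\le\epsilon\,[1+\mu(I)].
$$

If $\epsilon\le1/2$, then $\mu(I)\le3$, and normalizing $\mu$ gives an $L^1$ error of at most $8\epsilon$. If $\epsilon>1/2$, that bound is trivial.

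*Lower bound.* Take $m=2n+2$ and the points $u_k$ of Lemma 4, and let $\epsilon$ now denote the lower bound of that lemma. Consider $\nu=\sum_k\nu_k\delta_{u_k}$ with $\sum_k|\nu_k|=1$. Choosing $e_k$ as the sign of $\nu_k$ gives $\|\phi*\nu\|_1\ge\epsilon$.

Put $r_*=r+\sqrt{2\log(2/\epsilon)}\le n^C$ and $J=[-r_*,r_*]$. At most $\epsilon/2$ of this norm comes from outside $J$. Hence
$$\max_J|\phi*\nu|\ge\epsilon':=\frac{\epsilon}{4r_*}.$$

Now choose $\nu$ so that $\phi*\nu$ is proportional to the error of the best uniform approximation on $J$ of $\phi(\cdot-u_m)$ by the other $m-1$ translates. These translates form a Chebyshev system. By the alternation theorem, $\phi*\nu$ attains its maximum modulus on $J$ with alternating signs at $m$ points.

Let $\lambda=|\nu|$, let $\mu$ be any probability measure with at most $n$ atoms, and put $f=\phi*(\mu-\lambda)$. If $\|f\|_\infty<\epsilon'$, then
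$$\phi*\mu-\phi*(|\nu|+\nu)=f-\phi*\nu$$
has at least $2n+1$ sign changes, contrary to Lemma 5. So $\|f\|_\infty\ge\epsilon'$.

The Fourier transform of $f$ satisfies $|\hat f(\xi)|\le\min(\|f\|_1,2e^{-\xi^2/2})$. Inversion gives $\|f\|_\infty\le\Xi\|f\|_1+e^{-\Xi^2/2}$ for every $\Xi>0$. With $\Xi=\sqrt{2\log(2/\epsilon')}\le n^C$, Lemma 1 yields $\|f\|_1\ge n^{-C}e^{-\Gamma(2n,r)}$.

The last assertion of the theorem follows as in the proof of Corollary 1. □

In the remaining proofs, constants may depend on all quantities that are fixed as $N\to\infty$. By (7) and (10), uniformly for bounded $d$,

$$
\Gamma\big(2(n_N^*+d),r\big)=\tfrac12\log N+(d+o(1))\log\log N. \tag{A.11}
$$

The assumption on the priors gives $H_0+|H_0(\hat x_0-x_0)|\le CB_N$ in (2).

**Proof of Theorem 2.** There is a constant $a$ such that the supremum in Definition 2, with $a$ in place of $a_N$, is below $1/8$ for all large $N$. Otherwise a diagonal choice of $a_N\to\infty$ would violate the definition.

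Fix $|x_0|\le R$. By Markov's inequality, with probability greater than $3/4$ the posterior gives mass greater than $1/2$ to $[x_0-a\varepsilon_N,x_0+a\varepsilon_N]$. Since the posterior is normal, on this event

$$
|\hat x-x_0|\le a\varepsilon_N,\qquad H\ge\frac1{C\varepsilon_N^2}. \tag{A.12}
$$

We have $E(H)=H_0+NV(x_0)$ and $H_0=o(\varepsilon_N^{-2})$. Therefore

$$
V(x_0)\ge\frac1{CN\varepsilon_N^2}\ge(\log N)^{-C}. \tag{A.13}
$$

Next, $0\le\bar M_k\le B_N$, so $H\le CNB_N$. By Chebyshev's inequality, with probability at least $3/4$,
$$\Big|\sum_k\bar M_k(D_k-x_0)-NV'(x_0)\Big|\le2B_N\sqrt N .$$
This event intersects the event (A.12). On the intersection, (2) gives $|V'(x_0)|\le CB_N(\varepsilon_N+N^{-1/2})$, which is a deterministic statement. Together with (A.13), it yields

$$
\max_{[-R,R]}\big(|V'|+|V'/V|\big)\le N^{-1/2}(\log N)^C. \tag{A.14}
$$

If $n_N\le\lfloor n_N^*\rfloor-d$ for a fixed integer $d$, then Theorem 1, the monotonicity of $\beta_n$ and (A.11) give $\beta_{n_N}\ge N^{-1/2}(\log N)^{d-C}$ for large $N$, with $C$ independent of $d$. For large $d$ this contradicts (A.14), which proves the first bound in (11).

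For the second bound, we show that flatness extends beyond $[-R,R]$. Since $\tau_j<1$, the entire function $V$ satisfies $|V(z)|\le B_Ne^{y^2/2}$. Put $\varrho=\sqrt{n_N^*}/R$ and

$$
f(\xi)=V\big(R(\xi+\xi^{-1})/2\big)-V(0),\qquad1\le|\xi|\le\varrho .
$$

On the inner circle, (A.14) and (10) give $\log|f|\le-(1+o(1))\,n_N^*\log n_N^*$. On the outer circle, $\log|f|\le(1/2+o(1))\,n_N^*$. Apply Hadamard's three-circle theorem at a point with $|\xi|\le\varrho/e$. The inner circle has weight at least $1/\log\varrho\sim2/\log n_N^*$, so

$$
\log|f(\xi)|\le-(3/2+o(1))\,n_N^*.
$$

By (A.13), $|f(\xi)|\le V(0)/2$ for large $N$. Hence $V\ge V(0)/2$ on the interval $|x|\le\sqrt{n_N^*}/(2e)$. Integrating (3) and using (A.13) again, we obtain

$$
B_N\sqrt{2\pi/s}\ \ge\int V(x)\,dx\ \ge\frac{V(0)\sqrt{n_N^*}}{2e}\ \ge\frac{\sqrt{n_N^*}}{CN\varepsilon_N^2}.\qquad\square
$$

**Proof of Theorem 3.** Let $n=\lceil n_N^*\rceil+d$, where $d$ is a large fixed integer. Let $b_l$ and $p_l$ be the nodes and weights of the $2n$-point Gauss rule for $N(0,1)$. The nodes are the eigenvalues of the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{2n-1}$. They therefore lie in $J=[-2\sqrt{2n},2\sqrt{2n}]$. The rule is symmetric and exact up to degree $4n-1$. By the Gauss remainder formula, it does not overestimate any even moment.

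Put $\lambda=\sum_l[p_l/\phi(b_l)]\,\delta_{b_l}$. Then
$$U(z)=\phi*\lambda(z)=e^{-z^2/2}\sum_lp_le^{zb_l}.$$
Comparing power series gives $U\le1$ on $\mathbb R$ and, for $|z|\le r+1$,

$$
|U(z)-1|\le e^{|z|^2/2}\sum_{k\ge2n}\frac{(|z|^2/2)^k}{k!}\le\frac{C^n}{(2n)!}=o\big(e^{-\Gamma(2n,r)}\big).
$$

Apply Lemma 3, and call the resulting measure $\mu_N=\sum_jc_j\delta_{a_j}$. Define the population by (A.10). For $d$ large enough, Cauchy's estimate for $U'$ and (A.11) give

$$
\max_{[-R,R]}\big(|V-1|+|V'|\big)=o(N^{-1/2}). \tag{A.15}
$$

Since $\phi*\mu_N\le7/5$, every interval of length one has $\mu_N$-mass at most $C$. As $\mu_N$ is supported in $J$, this gives $B_N\le C\sqrt n$.

By the same local bound, $(\mu_N)$ is vaguely relatively compact, and its integrals against normal densities converge along vaguely convergent subsequences. Any limit $\mu$ satisfies $\phi*\mu=1$ on $I$. By uniqueness of the two-sided Laplace transform, $\mu$ is Lebesgue measure. Thus $\mu_N$ converges vaguely to Lebesgue measure, and its largest atom in any compact set tends to zero. For each real $t$ it follows that

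$$
E(\bar M_1\mid D_1=t)=\sum_jw_jv_j(t)\to1,\qquad\operatorname{Var}(\bar M_1\mid D_1=t)\le\sum_jw_j^2v_j(t)\to0.
$$

Both sums are bounded uniformly in $t$ and $N$. By dominated convergence,

$$
\sup_{|x_0|\le R}E_{x_0}\big[(\bar M_1-1)^2\{1+(D_1-x_0)^2\}\big]\to0.
$$

Consequently $H/N\to1$ in probability. Also, $N^{-1/2}\sum_k(\bar M_k-1)(D_k-x_0)$ has variance tending to zero, and its mean $\sqrt N\,V'(x_0)$ tends to zero by (A.15). By (2), $\sqrt N(\hat x-\bar D)\to0$ in probability. All these limits are uniform in $|x_0|\le R$. Since both distributions in (12) are normal, (12) follows. □

**Proof of Corollary 2.** Divide all weights in Theorem 3 by $B_N$, so that they sum to one. This leaves $\hat x$ unchanged and multiplies the posterior variance by $B_N\le C\sqrt{n_N^*}$. Every agent then attains the rate $(n_N^*)^{1/4}N^{-1/2}$, which has the order of (13).

Conversely, suppose that $\varepsilon_N/\varepsilon_N^*\to0$ along a subsequence. The proof of Theorem 2 applies along that subsequence with $B_N=1$. It gives $N\varepsilon_N^2\ge\sqrt{n_N^*}/C$, a contradiction. □
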